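# The van Noorden diagram of a circuit with fast excitation and weakly activated slow inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating high and low tones are heard as one stream, as two streams, or ambiguously, depending on their pitch difference and tempo. The two borders of the ambiguous region behave differently: the coherence boundary moves steeply with tempo, while the fission boundary hardly moves. We ask when fast excitation and slow delayed inhibition can produce this asymmetry.

We first prove a constraint for networks of any size with nondecreasing gains, provided that responses are brief, activity has nearly died out by the next tone, and each unit responds to its preferred tone. The range of tempi over which an onset response can be ambiguous is bounded in terms of the ratio of the strongest to the weakest synaptic activation. When synapses saturate, it spans at most about a factor of two.

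We then study the two-unit Heaviside circuit of Ferrario and Rankin in a limit where the units are fast, inhibition is slow, and inputs are so brief that a lone response barely crosses threshold. Under explicit inequalities on the parameters we find both boundaries in closed form, taking all initial conditions into account. On bounded ranges of repetition times above a critical value, the coherence boundary moves and the fission boundary is flat. The circuit attains the network bound in this limit. On an explicit open part of the ambiguous region, the solution starting from rest alternates forever between long episodes of integration and segregation, whose durations we compute.

## 1 Introduction

A listener must constantly decide which of the sounds arriving in succession belong together. For two alternating tones this decision has been mapped in detail, and the map is the standard test for a neural theory of grouping. Fitting a model to the map does not reveal which features of the circuit are responsible for its shape. Here we derive the shape from the equations of a circuit and identify a property that a broad class of circuits needs in order to produce it.

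### 1.1 Auditory streaming and the van Noorden diagram

Consider a sequence ABAB… with pitch difference $df$ and time $T$ between tone onsets. Van Noorden [1] divided the $(T,df)$ plane into three regions. Below the *fission boundary* only one stream is heard (integration). Above the *coherence boundary* only two streams are heard (segregation). In between both percepts are possible, and they alternate during prolonged listening [2].

The coherence boundary rises markedly with $T$, whereas the fission boundary depends only weakly on $T$ [1, 3]. A given pitch difference therefore stays ambiguous over a wide range of tempi.

### 1.2 Existing models of the two boundaries

Cortical recordings suggest that streaming involves forward masking of responses to non-preferred tones [4]. The two boundaries have been reproduced by a neural field coupled to a classifier [5] and by an array of oscillators [6]. Alternation has been obtained from competition with adaptation and noise [7, 8].

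The closest work is that of Ferrario and Rankin [9], whose equations we use unchanged. They coupled two units by fast excitation and slow delayed inhibition and classified the $2T$-periodic states in a slow-fast limit. Cycle-skipping states were treated in [10].

In the analytical formulas of [9] the two boundaries are, up to a small shift, one curve evaluated at $T$ and at $2T$. One cannot be flat while the other rises. The quantitative match with data in [9] was found numerically, outside the slow-fast limit, with a time constant comparable to the tone duration. Alternation was left to a later stage of processing.

### 1.3 Theoretical framework and results

The central quantity in this paper is the *activation* of a synapse by a response: the fraction of its distance from saturation that the response removes. In the slow-fast limit of [9] every activation tends to one. We prove three results.

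1. **A constraint on networks (Theorem 1).** Assume that responses last at most a time $L$, that residual activity at tone onsets is small, and that every unit responds to its preferred tone. Let $m$ be the weakest such activation at repetition time $T$, and $\tilde m$ the strongest activation at $\tilde T$. If $\tilde T>L+2T\max\{1,\tilde m/m\}$, then any onset response that recurs at $T$ is obligatory at $\tilde T$. A wide ambiguous region thus requires very unequal activations.

2. **The diagram of the two-unit circuit (Theorem 6).** In the weak activation regime of Section 2.2 we determine where all solutions are integrated and where all are segregated. Beyond a critical repetition time the fission boundary varies only on the slow time scale of inhibition, while the coherence boundary varies on the time scale of the stimulus.

3. **Alternation (Theorem 7).** In the same regime, on a region of the stimulus plane that does not shrink in the limit, the circuit started from rest alternates between the two percepts. During one episode both units follow both tones, and during the next each follows only its own.

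We use the classical comparison argument for cooperative systems [11], treating inhibition as an input to a monotone subsystem as in [12]. The straight separatrices of the fast subsystem, and the responses that outlast a tone (called LONG), are taken from [9]. The new step is to follow responses that excitation prolongs only briefly, which can be far stronger than a lone response.

### 1.4 Outline

Section 2 introduces the model and Section 3 illustrates the mechanism. Section 4 proves the constraint on networks. Sections 5 and 6 reduce the two-unit circuit to a recursion from tone to tone. Sections 7 and 8 derive the boundaries and the alternation. Two technical proofs are given in the Supplementary Material.

## 2 The mathematical model

The circuit of [9] is

$$
\begin{aligned}
\tau\dot u_A&=-u_A+H\big(au_B-bs_B(t-D)+i_A(t)\big),\\
\tau\dot u_B&=-u_B+H\big(au_A-bs_A(t-D)+i_B(t)\big),\\
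\dot s_j&=H(u_j)(1-s_j)/\tau-s_j/\tau_i,\qquad j=A,B.
\end{aligned}\tag{1}
$$

Here $u_j$ is a firing rate, $s_j$ is the inhibition emitted by unit $j$, and $D>0$ is a delay. The gain is $H(z)=1$ for $z\ge\theta$ and $H(z)=0$ otherwise. We call a unit *driven* when the gain in its rate equation equals one.

A solution is an absolutely continuous function with values in $[0,1]^4$ that satisfies (1) for almost every $t\ge0$ and has a continuous history on $[-D,0]$. Solutions exist for all such data (Supplementary Material S1). We never use uniqueness. Starting *from rest* means that the history is zero.

### 2.1 Inputs, percepts and synaptic activation

Tone $n\ge0$ occupies $[nT,nT+T\!D]$. It is an A tone for even $n$ and a B tone for odd $n$. (The repetition time $T$ is written $T\!R$ in [9].) During a tone its own unit receives the input $c$ and the other unit receives $d\in[0,c]$. Inputs vanish between tones. The strength $d$ is a decreasing function of $df$, so we draw the diagram in the $(T,d)$ plane.

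**Definition (percepts).** A unit *responds* to a tone if its rate exceeds $\theta$ between that tone's onset and the next. A tone is *shared* if both units respond. A solution is

- *integrated* if all but finitely many tones are shared,
- *segregated* if only finitely many tones are shared,
- *mixed* otherwise.

Below, each unit always responds to its own tone. For $2T$-periodic solutions the three classes are then those of [9], where mixed states represent the ambiguous region.

Suppose that a unit is above threshold for a total time $w$ within $[t_0,t_1]$. Its *activation* is $m=1-e^{-w/\tau}$. The function $z=se^{(t-t_0)/\tau_i}$ satisfies $\tau\dot z=H(u)(e^{(t-t_0)/\tau_i}-z)$. Hence

$$
s(t_1)=e^{-(t_1-t_0)/\tau_i}\big[(1-m)s(t_0)+m\kappa\big],\tag{2}
$$

where $\kappa$ is a weighted mean of $e^{(t-t_0)/\tau_i}$ over the times spent above threshold.

If a unit is driven from below $\theta$ up to a peak $p>\theta$ and then decays, we have $w/\tau=\log\frac{1-\theta}{1-p}+\log\frac p\theta$. Its activation is therefore

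$$
\phi(p)=\frac{(p-\theta)_+}{(1-\theta)p}.\tag{3}
$$

A unit that starts at zero and is driven only during the tone peaks at $U=1-e^{-T\!D/\tau}$.

### 2.2 The weak activation regime

Except in Section 4, we fix a unit of time, the constants $a,b,c,\theta,D$, a constant $\mu>0$ and a bound $T_{\min}>2D$. We put $\varepsilon=1/\tau_i$ and assume:

- **(W1)** $0<\theta\le\tfrac12$, $\ a>1$, and $\ a-b<\theta\le c-b$.
- **(W2)** $\varepsilon\to0$ and $\tau\log(1/\varepsilon)\to0$.
- **(W3)** The tone duration satisfies $\phi(U)=\mu\varepsilon$.

The inequalities $a-b<\theta\le c-b$ are also used in [9]. The first prevents persistent activity, and the second ensures that a unit is driven throughout its own tone. The condition $a>1$ lets a unit at threshold drive an uninhibited partner.

By (W3), $U>\theta$, $U=\theta+O(\varepsilon)$ and $T\!D=O(\tau)$. By (W2), $\tau\varepsilon=o(\varepsilon)$ and $e^{-D/(2\tau)}=o(\varepsilon^2)$. Error terms in Sections 5–7 are uniform in $T\ge T_{\min}$, in $d$, and over solutions.

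We write

$$
\rho=e^{-\varepsilon T},\quad \sigma(s)=\frac{\theta+bs}{a},\quad s_S=\frac{\mu}{\mu+2T},\quad s_I=\frac{\mu}{\mu+T},
$$

$$
s_*=\frac{\theta(a-1)}{b},\qquad T_0=\frac{\mu(1-s_*)}{2s_*}.
$$

Between tones, a unit whose delayed inhibition is $s$ drives its partner exactly when its rate is at least $\sigma(s)$. By (W1), $\sigma(1)>1$ and $0<s_*<1$. Also $\sigma(s_*)=\theta$. We define $s_U=s_*+O(\varepsilon)$ by $\sigma(s_U)=U$.

Note that $s_S<s_*$ exactly when $T>T_0$, and $s_I<s_*$ exactly when $T>2T_0$.

## 3 A motivating example

The couplings fitted in [9] are $a=2$, $b=2.8$, $c=5.5$ and $\theta=0.5$. They satisfy (W1). Take $d=2$, and suppose that $s_A\approx0.1$ and $s_B\approx1$.

An A tone brings both units to $U\approx0.5$. After the tone, A keeps driving B until $u_A$ falls to $\sigma(0.1)=0.39$. By then B has climbed to $0.61$, which gives an activation of about $0.36$. Unit B cannot prolong A, since $\sigma(1)>1$. The activation of A is only $\mu\varepsilon$. At the following B tone A is too strongly inhibited to respond.

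The strong response of B holds $s_B$ near one at any tempo with $T\ll\tau_i$. The input needed to break this state, $d=\theta+b$, is therefore independent of tempo. In a segregated state, by contrast, only weak activations occur. Their balance with decay gives the inhibition $s_S$, which does depend on tempo. This is the origin of the asymmetry between the two boundaries.

## 4 A constraint on networks of any size

In this section no limit is taken. Consider finitely many units obeying

$$
\begin{aligned}
\tau\dot u_j&=-u_j+G_j\Big(\sum_k a_{jk}u_k-\sum_k b_{jk}s_k(t-D)+i_j(t)\Big),\\
\dot s_j&=H(u_j)(1-s_j)/\tau-s_j/\tau_j.
\end{aligned}\tag{4}
$$

The weights $a_{jk},b_{jk}$ are nonnegative and the gains $G_j:\mathbb R\to[0,1]$ are nondecreasing. The input to each unit is a function of the type of the latest tone and of the time since its onset. This function does not depend on the tempo.

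Let $(u,s)$ be a solution with repetition time $T$ and $(\tilde u,\tilde s)$ a solution with repetition time $\tilde T$. Let $L\le\min\{T,\tilde T\}-D$. We assume the following for all sufficiently late tones.

- **(N1)** In both solutions every unit is below $\theta$ from time $L$ after an onset until the next onset.
- **(N2)** In the first solution every unit has a preferred tone, A or B, each presentation of which gives it an activation of at least $m>0$. In the second solution no tone gives an activation above $\tilde m\in(0,1]$.
- **(N3)** In the first solution all rates are at most $r$ at tone onsets.

Put

$$
s_k^-=\frac{m}{e^{2T/\tau_k}-1+m},\qquad s_k^+=\frac{\tilde m}{e^{(\tilde T-L)/\tau_k}-1+\tilde m}.
$$

**Theorem 1 (width of the ambiguous range).** *Assume (N1)–(N3). Suppose that $s_k^+<s_k^-$ for all $k$, and that*

$$
\sum_k b_{jk}(s_k^--s_k^+)>r\sum_k a_{jk}\quad\text{for all } j.\tag{5}
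$$

*Then for all large $n,\tilde n$ of equal parity, all $j$ and all $t\in[0,D]$,*

$$
\tilde u_j(\tilde n\tilde T+t)\ge u_j(nT+t)-re^{-t/\tau}.
$$

*The inequalities $s_k^+<s_k^-$ hold, whatever the time constants $\tau_k$, if*

$$
\tilde T>L+2T\max\{1,\tilde m/m\}.\tag{6}
$$

*Proof.* Apply (2) between successive onsets, where $1\le\kappa\le e^{L/\tau_k}$. If tone $n$ is preferred by unit $k$, then both $s_k((n+1)T)$ and $s_k((n+2)T)$ are at least

$$
e^{-2T/\tau_k}\big[(1-m)s_k(nT)+m\big].
$$

Iterating gives $\liminf_n s_k(nT)\ge s_k^-$. Similarly,

$$
\tilde s_k((n+1)\tilde T)\le e^{-(\tilde T-L)/\tau_k}\big[(1-\tilde m)\tilde s_k(n\tilde T)+\tilde m\big],
$$

so $\limsup_n\tilde s_k(n\tilde T)\le s_k^+$.

By (N1), $s_k(nT+t-D)=s_k(nT)e^{(D-t)/\tau_k}$ for $t\in[0,D]$, and likewise for $\tilde s_k$. Set

$$
v_j(t)=\tilde u_j(\tilde n\tilde T+t)-u_j(nT+t)+re^{-t/\tau}.
$$

Then $v_j(0)\ge0$. By (5) there is $\gamma>0$ such that, for large $n,\tilde n$, the argument of $G_j$ in the second solution exceeds that in the first by at least $\gamma+\sum_k a_{jk}v_k$.

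Near any time at which $v\ge0$ this difference is positive, so $\tau\dot v_j\ge-v_j$ there. Hence $v\ge0$ throughout $[0,D]$.

Finally, $s_k^+<s_k^-$ is equivalent to $e^{(\tilde T-L)/\tau_k}-1>(\tilde m/m)(e^{2T/\tau_k}-1)$. This follows from (6), because $e^{Rz}-1\ge R(e^z-1)$ for $R\ge1$ and $z\ge0$. ∎

Suppose, for example, that a unit exceeds $\theta+r$ within time $D$ of infinitely many A tones in the first solution. It then responds to *every* late A tone in the second, whatever the initial condition. A response that is possible at one tempo has become obligatory at the other.

**Remark (two circuits with a narrow ambiguous range).** Suppose that residual activity is negligible. If responses saturate the synapses, then $m\approx1$ and (6) reads $\tilde T\gtrsim L+2T$. Within the class (N1)–(N3), adding units or inhibitory time scales to the slow-fast model cannot widen this range.

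The same bound applies to (1) with $a=0$ and $c-b\ge\theta$. There no unit is driven for longer than it is by its own tone, so $\tilde m\approx m$. Under the assumption $c-b\ge\theta$, a wide ambiguous range in (1) thus needs both weak activation and mutual excitation.

## 5 Dynamics between tones

We return to (1) under (W1)–(W3). Between tones, call the circuit *quiet* if neither unit is driven. Call a tone *regular* if both rates are at most $e^{-D/\tau}$ at its onset and both synapses obey $\dot s=-\varepsilon s$ during the preceding time $D$.

**Lemma 2 (silence between tones).** *For $t\ge D$, a quiet circuit stays quiet until the next tone. In every solution and for every $n\ge1$, the circuit is quiet by time $nT+D+3\sqrt\tau$. Consequently all tones with $n\ge2$ are regular.*

The proof is in Supplementary Material S2.

The *level* of a unit at tone $n$ is the value of its synapse at time $nT-D$. Any pair of levels can be prescribed at tone 0 by taking zero rates and freely decaying synapses as the history. For these data, which include rest, the proof of Lemma 2 applies from time zero and every tone is regular.

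## 6 Dynamics triggered by one tone

Consider a regular tone. Let $P$ be its own unit, with level $x$, and let $Q$ be the other unit, with level $y$. Define

$$
q=\Big(\sigma(x)-\frac da\Big)_+,\qquad
V=\begin{cases}\dfrac{U-q}{1-q},&q<U,\\[4pt] 0,&q\ge U,\end{cases}
$$

$$
p_P=\max\Big\{U,\ 1-\frac{(1-U)\sigma(y)}{V}\Big\},\qquad
p_Q=\max\Big\{V,\ 1-\frac{(1-V)\sigma(x)}{U}\Big\},\tag{7}
$$

$$
M=\min\{p_P-\sigma(x),\ p_Q-\sigma(y)\}.
$$

When $V=0$ we set $p_P=U$. These functions are Lipschitz, since $\sigma\ge\theta/a$. Both $V$ and $p_Q$ are nonincreasing in $x$ and independent of $y$.

**Lemma 3 (response to a tone).** *At a regular tone one of the following occurs.*

1. **Burst.** *Both units are driven from time $O(\tau)$ after onset until time $D$. Then $M\ge-o(\varepsilon)$, the tone is shared, and both levels at the next tone equal $e^{-\varepsilon(T-2D)}(1+o(\varepsilon))$.*

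2. **No burst.** *The circuit is quiet by time $O(\tau)$. Then $M\le o(\varepsilon)$, unit $j$ peaks at $p_j+o(\varepsilon)$, and its level changes according to*

$$
s\mapsto\rho\big[s+\phi(p_j)(1-s+O(\varepsilon))+o(\varepsilon)\big].\tag{8}
$$

*A unit that does not respond has exactly $s\mapsto\rho s$. A unit that is driven during the whole tone and at no other time has $s\mapsto F(s)+o(\varepsilon^2)$, where*

$$
F(s)=\rho\big[(1-\mu\varepsilon)s+\mu\varepsilon\kappa_0\big]
$$

*and $\kappa_0=1+O(\varepsilon)$ does not depend on the levels.*

We call the last kind of response *plain*.

*Proof.* Measure time from the onset. On $[0,D]$ the thresholds $\sigma_P(t)=\sigma(xe^{-\varepsilon t})$ and $\sigma_Q(t)=\sigma(ye^{-\varepsilon t})$ are nonincreasing. They move by $o(\varepsilon)$ in time $O(\tau)$.

During the tone $P$ is driven. Unit $Q$ is driven from the moment that $u_P\ge\sigma_P-d/a$. At the end of the tone we therefore have $(u_P,u_Q)=(U,V)+o(\varepsilon)$.

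Afterwards $Q$ is driven exactly when $u_P\ge\sigma_P$, and $P$ exactly when $u_Q\ge\sigma_Q$. If both are driven, they remain so until time $D$. If neither is driven, the circuit stays quiet. In these two cases the claims about $M$ and the peaks follow directly from (7).

Suppose that only $Q$ is driven. Then $(1-u_Q)/u_P$ is constant. Within time $\tau\log(a/\theta)$ one of two events occurs.

- If $u_Q$ reaches $\sigma_Q$ first, there is a burst and $p_Q\ge\sigma(y)-o(\varepsilon)$.
- If $u_P$ reaches $\sigma_P$ first, the circuit becomes quiet. Unit $Q$ peaks at $1-(1-V)\sigma(x)/U+o(\varepsilon)$, which is at most $\sigma(y)+o(\varepsilon)$.

If the events coincide, both sets of estimates hold and the solution continues in one of these two ways. Indeed, a configuration with exactly one driven unit cannot be entered after the tone, because its defining inequalities strengthen backwards in time. The case in which only $P$ is driven is symmetric.

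Without a burst, each unit is driven on at most one interval. Equations (2) and (3) then give (8). For a plain response, the initial rate shifts the threshold crossings by $O(\tau e^{-D/\tau})$, which gives the sharper error.

In a burst both synapses reach $1-o(\varepsilon)$ by time $D$. Both exceed $(a-\theta)/b$ by time $O(\tau)$, so both thresholds exceed one by time $D+O(\tau)$. The rates then fall below $\theta$ within a further time $O(\tau)$. Free decay until $T-D$ gives the stated levels. ∎

The next lemma shows that, without a burst, only the unit with the higher level can have its peak raised above $U$.

**Lemma 4 (amplification).** *At a regular tone without a burst, a unit with level $s$ whose partner has level $s'$ peaks at no more than $U+o(\varepsilon)$, unless $s'<s_U<s$. In all cases it peaks at no more than $U+C|s-s'|+o(\varepsilon)$, for a constant $C$.*

*Proof.* Suppose that $p_Q>U$. Since $V\le U$, equation (7) gives $x<s_U$ and $p_Q-U\le C(U-\sigma(x))$.

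Since $M\le o(\varepsilon)$, either $U-\sigma(x)\le o(\varepsilon)$ or $p_Q\le\sigma(y)+o(\varepsilon)$. Hence $p_Q\le U+o(\varepsilon)$ unless $y>s_U$. If $y>s_U$, then $U-\sigma(x)\le(b/a)(y-x)$.

Suppose that $p_P>U$. Then $\sigma(y)<V\le U$ and $p_P-U\le C(V-\sigma(y))$. Either $V-\sigma(y)\le o(\varepsilon)$ or $p_P\le\sigma(x)+o(\varepsilon)$, and we conclude in the same way. ∎

Both boundaries will be expressed through one continuous, strictly increasing function. Writing $\sigma=\sigma(s)$, let

$$
\Lambda(s)=\begin{cases}
a\Big[\sigma-1+\dfrac{(1-\theta)\sigma}{\theta(1-\sigma)}\Big],&0\le s\le s_*,\\[8pt]
\theta+bs,&s_*\le s\le1.
\end{cases}\tag{9}
$$

**Lemma 5 (input needed to share a tone).** *Fix $s\in[0,1]$ and let $d$ converge as $\varepsilon\to0$. Consider a regular tone.*

1. *If $\lim d<\Lambda(s)$ and both levels are at least $s-o(1)$, the tone is not shared.*
2. *If $\lim d>\Lambda(s)$ and both levels are at most $s+o(1)$, the tone is shared. If also $s<s_*$, it is a burst.*

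*Proof.* First let $s\ge s_*$. In case 1, $q$ is bounded away from zero. Thus $p_Q=V+o(1)$ lies below both $\theta$ and $\sigma(y)$ by a fixed amount, and Lemma 3 applies. In case 2, $Q$ is driven throughout the tone and reaches $U>\theta$.

Now let $s<s_*$, so that $\sigma=\sigma(s)<\theta$. At $x=s$ the limit of $p_Q$ is

$$
\Psi(s)=1-\frac{(1-\theta)\sigma}{\theta(1-q)},\qquad q=\Big(\sigma-\frac da\Big)_+.\tag{10}
$$

Solving for $d$ shows that $\Psi(s)-\sigma$ has the sign of $d-\Lambda(s)$. In case 1, monotonicity in $x$ again puts $p_Q$ below both $\theta$ and $\sigma(y)$ by a fixed amount. In case 2, $M$ is bounded below by a positive constant, so there is a burst. ∎

## 7 The fission and coherence boundaries

Define

$$
d_{\rm coh}(T)=\Lambda\Big(\frac{\mu}{\mu+2T}\Big),\qquad
d_{\rm fiss}(T)=\begin{cases}
\Lambda\Big(\dfrac{\mu}{\mu+T}\Big),&T<T_0,\\[8pt]
\Lambda\big(e^{-T/\tau_i}\big),&T>T_0.
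\end{cases}\tag{11}
$$

**Theorem 6 (van Noorden diagram).** *Assume (W1) and (W3), and fix $\delta>0$. If $\varepsilon$ and $\tau\log(1/\varepsilon)$ are small enough, the following hold for all $d\in[0,c]$ and all $T\ge T_{\min}$ with $|T-T_0|\ge\delta$.*

1. *If $d\le d_{\rm coh}(T)-\delta$, every solution is segregated.*
2. *If $d\ge d_{\rm fiss}(T)+\delta$, every solution is integrated.*
3. *If $d_{\rm coh}(T)+\delta\le d\le d_{\rm fiss}(T)-\delta$, no solution is segregated and at least one is mixed. If moreover $2T_0+\delta\le T\le1/\delta$, every solution is mixed.*

*On each bounded range of $T>T_0$, $d_{\rm fiss}$ converges uniformly to the constant $\theta+b$. The function $d_{\rm coh}$ is independent of $\varepsilon$ and strictly decreasing in $T$.*

*Proof.* The last two sentences follow from (9) and (11). For the rest it suffices to consider sequences satisfying (W2) along which $d$, $\rho$ and $T$ converge, allowing $T\to\infty$. Case distinctions below refer to these limits. "Eventually" refers to late tones at fixed $\varepsilon$.

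Two recursions will be used:

$$
s\mapsto\rho^2[s+\mu\varepsilon(1-s)+o(\varepsilon)],\tag{12}
$$

$$
s\mapsto\rho[s+\mu\varepsilon(1-s)+o(\varepsilon)].\tag{13}
$$

By (8), the first describes a unit from one of its own tones to the next, if it peaks at $U+o(\varepsilon)$ and misses the tone in between. The second describes one tone with that peak.

Apart from their errors, both maps are increasing and affine, and their slopes fall short of one by at least a multiple of $\varepsilon$. Their orbits therefore end up within $o(1)$ of $s_S$ and $s_I$, respectively. Any fixed interval around that value is invariant.

*Segregation.* Each own tone gives an activation of at least $\mu\varepsilon$. The lower bound in the proof of Theorem 1 shows that eventually

$$
x,y\ge s_S-o(1).\tag{14}
$$

Part 1 follows from Lemma 5.

*Integration.* By Lemma 2, levels are eventually at most $\rho+o(1)$. With Lemma 5 this proves part 2 for $T>T_0$.

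For $T<T_0$ we have $s_S>s_*$. By (14) and Lemma 3 there are eventually no bursts, and all peaks are at most $U+o(\varepsilon)$. Thus (13) bounds both levels from above, and they are eventually at most $s_I+o(1)$. Lemma 5 applies again.

From now on assume the inequalities on $d$ in part 3.

*No solution is segregated.* Suppose that one is. Eventually there are no bursts, and the levels at successive tones satisfy $x_{n+1}=\rho y_n$.

It suffices to show that all late own responses peak at $U+o(\varepsilon)$. Then (12) and (13) give $x,y\le s_S+o(1)$, and Lemma 5 produces shared tones. For $T<T_0$ the bound on the peaks was just proved.

Let $T>T_0$. If $x_n>s_U$ for all large $n$, then $y_n>s_U$ too. Lemma 4 makes $x_n$ follow (12), which contradicts $s_S<s_*$. Hence some unit has level at most $s_U$ at one of its late own tones. By Lemma 4 it follows (12) from then on.

Its own tones eventually have $x=s_S+o(1)$ and are not shared, so $\Psi(s_S)\le\theta$. With $\sigma=\sigma(s_S)$, equation (10) turns this into $1-q\le\sigma/\theta$. At $x=s_S$ we then have, in the limit,

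$$
1-V=\frac{1-\theta}{1-q}\ge\frac{\theta(1-\theta)}{\sigma}>1-\sigma,
$$

because $\sigma<\theta\le\frac12$. By (14) and monotonicity, $V<\sigma(y)$ at all late tones. Hence $p_P=U$, as required.

*Some solution is not integrated.* There are four cases. In the last three $T>T_0$, so $d<\Lambda(\rho)$. In those cases Lemmas 3 and 5 show that every burst is followed by an unshared tone.

(a) *$T<T_0$.* Here $s_*<s_S<(d-\theta)/b<s_I$. Start with the level of A near $s_S$ and that of B near $s_I$. At an A tone both responses are plain. At a B tone, B has a plain response and A has none. Thus A follows (12), B follows (13), and the pattern persists.

(b) *$T>T_0$, $\rho\to1$ and $d<a\theta$.* An integrated solution would eventually have no bursts and $p_Q\ge\theta-o(1)$ at every tone. At $x=s_*$ we have $q=\theta-d/a>0$, so the limit of $p_Q$ there is less than $\theta$.

Hence eventually $x_n\le s_*-\gamma$ for a fixed $\gamma>0$, and $y_n\le x_{n+1}/\rho\le s_*-\gamma/2$. Then $M$ is bounded below by a positive constant, which forces a burst. So no solution is integrated.

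(c) *$T>T_0$, $\rho\to1$ and $a\theta\le d<\theta+b$.* Choose $\gamma>0$ with $s_S+\gamma<s_*$ and $\sigma(1-2\gamma)>\max\{1,d/a\}$. Suppose that at an A tone the levels satisfy

$$
x\le s_S+\gamma,\qquad y\ge1-\gamma.\tag{15}
$$

Since $\sigma(y)>1$, there is no burst and $p_P=U$. Since $q=0$ and $x$ lies below $s_*$ by a fixed amount, B receives an activation of at least a constant $m_0>0$.

At the next tone B has level above $1-2\gamma$. There is no burst, $q$ is bounded away from zero, and A does not respond.

Over the two tones A follows (12), and the distance of the level of B from one becomes at most $(1-m_0)\gamma+o(1)$. Thus (15) is invariant. All A tones are shared and no B tone is.

(d) *$\lim\rho<1$.* Now $T\to\infty$ and $s_S\to0$, so $d>\Lambda(0)$. Starting from rest, tone 0 is a burst.

Fix $k$ with $\rho^k<s_*$ and $\Lambda(\rho^k)<d$ in the limit. Suppose that a burst is followed by $k-1$ tones without one. By Lemma 4 and induction, all peaks during these tones are at most $U+O(\varepsilon)$, and both levels at the $k$th tone are $\rho^k+O(\varepsilon)$. Lemma 5 makes that tone a burst. Bursts therefore recur forever, and so do unshared tones.

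*Every solution is mixed for bounded $T>2T_0$.* By (b) we may assume $d\ge a\theta$. An integrated solution eventually has no bursts. While both levels exceed $s_U$, Lemma 4 bounds both by (13). Since $s_I<s_*$, one of them falls to $s_U$ or below.

By Lemma 4 this level remains bounded by (13), and it is eventually at most $s_I+o(1)$. As in (c), the other unit then receives an activation bounded away from zero in every cycle. Its level approaches $1-o(1)$ and its own tones cease to be shared. This is a contradiction. ∎

**Remark (shape of the diagram).** Take the couplings of Section 3 and $\mu=30$ ms, with $T_{\min}<T_0=69$ ms. The coherence boundary falls from $d=1$ at $69$ ms to $d=0$ at about $144$ ms. In terms of pitch it rises to the largest $df$ of the model. Over the same range the limiting fission boundary stays at $d=3.3$.

For $T<T_0$ there is eventually no amplification, and the ambiguous range spans at most a factor of two in tempo. The mixed states in cases (a) and (c) have the response pattern called bistable in [9].

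**Remark (sharpness of Theorem 1).** In the present regime we can take $m=\mu\varepsilon$, $\tilde m=1$, $L=D+o(1)$ and $r=e^{-D/\tau}$. For fixed $T$, the condition $s^+<s^-$ becomes in the limit

$$
\tilde T/\tau_i>\log(1+2T/\mu).
$$

By (11), equality here is exactly the equation $d_{\rm fiss}(\tilde T)=d_{\rm coh}(T)$. Thus, for $T>T_0$ with $d_{\rm coh}(T)\ge0$, an input that becomes ambiguous at $T$ stays ambiguous up to the slowest tempo that Theorem 1 allows.

## 8 Alternation between integration and segregation

Some mixed solutions organize their shared tones into long episodes. Put

$$
\eta=\frac{d-\theta}{b},\qquad k_0=\frac{(1-s_*)b}{a},\qquad K=1+\tfrac12\max\{1,k_0\}.
$$

**Theorem 7 (alternation).** *Assume (W1)–(W3). Fix $T\ge T_{\min}$ and $d$ such that*

$$
T>2T_0,\qquad s_*<\eta<1,\qquad T\eta>K\mu(1-\eta).\tag{16}
$$

*Any solution with a burst at a regular tone, in particular the solution starting from rest, consists thereafter of an infinite succession of cycles. Each cycle is a run of $N_S$ unshared tones followed by a run of $N_I$ shared tones, the last of which is a burst. Uniformly over all cycles,*

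$$
\frac{N_ST}{\tau_i}\to(1-s_S)\log\frac{1-s_S}{\eta-s_S},\qquad
\frac{N_IT}{\tau_i}\to(1-s_I)\log\frac{\eta-s_I}{s_*-s_I}.\tag{17}
$$

*Proof.* From rest, the first tone is a burst by Lemma 5. It suffices to follow one cycle. Number the tones after a burst $0,1,2,\dots$. By Lemma 3, $x_0=1-O(\varepsilon)$ and $y_0=x_0+o(\varepsilon)$.

We must control the difference between the two levels to order $\varepsilon$. A large difference could lead to the asymmetric state (15) instead of another burst.

*Step 1: segregation.* While $x_n\ge\eta+C\varepsilon$, with $C$ a large constant, the own response is plain and the other unit does not respond. Hence

$$
x_{n+1}=\rho y_n,\qquad y_{n+1}=F(x_n)+o(\varepsilon^2).
$$

The affine map $\rho F$ has slope $\lambda=1-\varepsilon(2T+\mu)+O(\varepsilon^2)$ and fixed point $\bar s=s_S+O(\varepsilon)$. Both $x_0-x_1$ and $(1-\sqrt\lambda)(x_0-\bar s)$ equal $\varepsilon T+o(\varepsilon)$. Summing the errors geometrically gives

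$$
x_n=\bar s+\lambda^{n/2}(x_0-\bar s)+o(\varepsilon).
$$

Substitution in the equation for $y_n$ yields

$$
y_n-x_n=\tfrac12\mu\varepsilon(1-x_n)+o(\varepsilon).\tag{18}
$$

The time needed to reach $\eta+C\varepsilon$ has the first limit in (17).

*Step 2: the transition.* Restart the index at the first tone with $x_n<\eta+C\varepsilon$. Write

$$
X_n=\frac{x_n-\eta}{\varepsilon},\quad \Delta_n=\frac{y_n-x_n}{\varepsilon},\quad g=\mu(1-\eta),\quad \ell=T\eta.
$$

Expanding (3), (7) and (8) gives, up to $o(1)$,

$$
X_{n+1}=X_n+\Delta_n-\ell+\Gamma_n,\qquad \Delta_{n+1}=g-\Delta_n-\Gamma_n,\tag{19}
$$

where

$$
\Gamma_n=(1-\eta)\Big(\mu-\frac{b\,(X_n)_+}{a\theta}\Big)_+\in[0,g].
$$

By (18), $\Delta_0=g/2+o(1)$. The recursion is Lipschitz, so over a bounded number of tones we may omit the errors.

Put $\Gamma_{-1}=0$ and $W_n=\Delta_n-(g-\Gamma_{n-1})/2$. Then $W_0=0$ and

$$
W_{n+1}=-W_n-\tfrac12(\Gamma_n-\Gamma_{n-1}).
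$$

Suppose that $X_0>\dots>X_n$. Then $\Gamma_{-1}\le\dots\le\Gamma_n$, so $|W_n|\le\Gamma_{n-1}/2$ and $|\Delta_n|\le g/2$. Therefore $X_{n+1}-X_n\le\frac32g-\ell<0$ by (16).

By induction, $X_n$ decreases by at least a fixed amount at each tone. After a bounded number of tones both levels are below $\eta$, and they differ by at most $\varepsilon g/2+o(\varepsilon)$.

Up to $o(1)$, a tone is shared exactly when $X_n<\mu a\theta/b$. At most one tone lies within $o(1)$ of this value. So all unshared tones precede all shared ones.

*Step 3: integration.* Both responses are now plain for as long as both levels exceed $s_U+\zeta$, for a suitable $\zeta=o(\varepsilon)$. Both levels follow $F$, which has slope $1-\varepsilon(T+\mu)+O(\varepsilon^2)$ and fixed point $s_I+O(\varepsilon)$. Since $s_I<s_*$, this stage ends, and its duration has the second limit in (17).

Let $h$ be the absolute difference of the levels at the first tone with $\min\{x,y\}\le s_U+\zeta$. The difference contracts by the same factor as the distance to the fixed point, so

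$$
h\le\frac{\varepsilon g}{2}\,\frac{s_*-s_I}{\eta-s_I}+o(\varepsilon).
$$

Near $s_*$ a plain response lowers a level by $v+o(\varepsilon)$ per tone, where $v=\varepsilon(T+\mu)(s_*-s_I)$. We have $(T+\mu)(\eta-s_I)=\ell-g$, and $\ell>Kg$ by (16). Hence, for a fixed $\gamma>0$,

$$
\max\{1,k_0\}\,h\le v-\gamma\varepsilon.\tag{20}
$$

*Step 4: the next burst.* At this tone let $\xi=s_U-\min\{x,y\}$, so that $\xi\ge-o(\varepsilon)$. Since $V=U$, equation (7) treats the units symmetrically. If the partner of unit $j$ has level $s'$, then

$$
p_j=U+\frac{1-U}{U}\,\frac ba\,(s_U-s')_+.
$$

For $\xi\ge0$ it follows that

$$
M\ge\frac ba\min\Big\{\xi,\ \frac\xi U-h\Big\}.\tag{21}
$$

If the tone is a burst, the cycle is complete. Otherwise Lemma 3 and (21) give $\xi\le\theta h+o(\varepsilon)$.

The unit with the lower level then peaks at $U+o(\varepsilon)$. The right derivative of $\phi$ at $\theta$ is $1/(\theta(1-\theta))$. So the other unit gains $k_0\xi/\theta^2+o(\varepsilon)$ more than it would from a plain response. At the next tone,

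$$
\xi'=\xi+v+o(\varepsilon),\qquad h'=h+k_0\xi/\theta^2+o(\varepsilon).
$$

Up to $o(\varepsilon)$, the quantity $\xi'-\theta h'$ is affine in $\xi$. It equals $v-\theta h$ at $\xi=0$ and $v-k_0h$ at $\xi=\theta h$. By (20) it is at least $\gamma\varepsilon/2$.

By (21) and Lemma 3 this next tone is a burst. Both tones are shared, since the levels are below $\eta$. The cycle is complete. ∎

**Remark (dependence on pitch difference).** By (17), increasing $df$ within the region (16) lengthens the segregated episodes and shortens the integrated ones. The fraction of time spent in segregation tends to zero at the fission boundary. Throughout this region the alternation coexists with the asymmetric states (15).

## 9 Discussion

The two boundaries in (11) are the same function evaluated at two levels of inhibition. The coherence boundary is set by the least inhibition that the tones can maintain, which is a balance between weak activation and decay. For $T>T_0$ the fission boundary is set by inhibition that amplified responses have driven to saturation. The first level depends on tempo, and the second hardly does.

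### 9.1 Relation to models of competition and streaming

Competition models usually obtain alternation from a separate adaptation variable or from noise [7, 8, 13]. In Theorem 7 the inhibition that masks the tones also times the episodes. A burst that resets a slow variable is familiar from models of episodic network activity [14]. Here the recovery passes through two distinct percepts.

Our results suggest why the fit in [9] improved outside the slow-fast limit. The fitted values $T\!D=22$ ms and $\tau=25$ ms give $\phi(U)\approx0.29$, so a lone response is far from saturating its synapse. Theorems 6 and 7 do not cover that fit, which has a smooth gain, $D<\tau$ and only moderately slow inhibition.

### 9.2 Predictions and limitations

For circuits satisfying the hypotheses of Theorem 1, ambiguity over a wide range of tempi requires that some responses to preferred tones recruit only a small part of the available inhibition. The two-unit circuit makes two further predictions. In the asymmetric state (15), one population responds more strongly to its non-preferred tone than to its preferred tone. In the alternating state, a joint burst precedes each switch to segregation.

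The weak activation regime requires $T\!D/\tau$ to lie within $O(\varepsilon)$ of the value at which a lone response reaches threshold. It also requires inhibition that outlasts many tones.

The alternation is proved only on the region (16), which does not reach the coherence boundary. Its durations are asymptotically regular, and from rest the first long episode is segregated. It therefore explains neither the variability of measured durations nor the initial bias towards integration [2].

### 9.3 Conclusion

Within the class of networks considered here, the width of the ambiguous region is limited by how unequally responses activate inhibition. In the weak activation regime, two units with fast mutual excitation reach this limit. Beyond a critical repetition time they produce a flat fission boundary and a coherence boundary that moves with tempo, and on part of the region between the two they alternate between the percepts.

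## Supplementary Material

### S1 Existence of solutions

On $[0,D]$ the delayed terms are known. The variation of constants formula for $(u_A,u_B)$ defines an order-preserving operator on functions with values in $[0,1]^2$. Its iterates, started from the constant function $(1,1)$, decrease.

Since $H$ is right-continuous, dominated convergence shows that their limit is a fixed point. The synaptic equations are then linear with measurable coefficients. Repeating the argument on successive intervals of length $D$ gives a solution for all $t\ge0$.

### S2 Proof of Lemma 2

Put $\sigma_j(t)=\sigma(s_j(t-D))$. Between tones the circuit is quiet exactly when $u_A<\sigma_A$ and $u_B<\sigma_B$. For $t\ge D$ we have $\dot\sigma_j\ge-\varepsilon\sigma_j$. In a quiet circuit $u_j$ decays at the larger rate $1/\tau$, so the circuit stays quiet.

Measure time from the onset of tone $n\ge1$, and let $J=[T\!D,T\!D+\sqrt\tau]$. We may assume that the circuit is never quiet in the interior of $J$. We claim that some unit spends a time of at least $\tau^{3/4}$ at or above $\theta$ during $J$.

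Suppose that A does not. Whenever $u_A<\sigma_A$, unit A must be driven, and so

$$
\frac{d}{dt}(\sigma_A-u_A)_+=\dot\sigma_A-\frac{1-u_A}{\tau}.
$$

The function $\sigma_A$ is bounded and satisfies $\dot\sigma_A\ge-\varepsilon\sigma_A$, so its total variation on $J$ is $O(1)$. Integrating shows that the time in $J$ during which $u_A<\min\{\sigma_A,\theta\}$ is $O(\tau)$.

Hence B is driven on all of $J$ except a set of measure $O(\tau^{3/4})$. Integrating its equation gives $\int_J(1-u_B)\,dt=O(\tau^{3/4})$. Thus B is above $\theta$ on most of $J$, which proves the claim.

By (2), the synapse of the unit in the claim equals $1-o(1)$ throughout the interval of length $\sqrt\tau$ that follows $J$. One delay later its threshold $\sigma_j$ exceeds one for a time $\sqrt\tau$. Its partner is then undriven and falls below $\theta/a$ within time $O(\tau)$. The circuit is therefore quiet by time $D+3\sqrt\tau$.

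From then on both rates decay at rate $1/\tau$. Since $T\ge T_{\min}>2D$, they are below $\theta$ on $[T-D,T]$ and at most $e^{-D/\tau}$ at time $T$. The next tone is regular. ∎
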